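\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{pacbound}{PAC-Bound}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Risk Bounds for Networks of Majority Votes:\\ From Aligned Posteriors to the Cost of Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

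\begin{abstract}
Germain et al.\ (2015) showed that a majority vote with an aligned posterior satisfies PAC-Bayesian bounds with no Kullback-Leibler term. Their voters are fixed, and they left open the case of neural networks, where the voters are themselves learned votes. We determine the sample complexity of networks of aligned votes up to logarithmic factors. For $L$ hidden layers and margin $\theta$, the network satisfies a risk bound with complexity $\widetilde O(L/\theta^6)$. The bound involves no width, no product of norms and no Lipschitz constant. The activation functions are arbitrary bounded functions and may be learned. For recurrent networks, the factor $L$ disappears as well. The Gibbs version of the network satisfies a bound with complexity $\widetilde O(L/\theta^4)$. Both bounds are optimal for $4\le L\le\theta^{-2}$, so a network can need polynomially more examples than its own Gibbs classifier. Finally, alignment cannot be replaced by a small divergence. If each neuron is only required to have divergence at most $\ln 2$, then every learning algorithm needs $2^{\Omega(\min\{L,1/\theta\})}$ examples.
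\end{abstract}

\section{Previous Work and Credits}

This paper builds on the aligned posteriors of \citet{germain15} and \citet{laviolette11}. It also borrows the following ideas. Approximating a vote by a sample of its voters goes back to \citet{schapire98} and \citet{langford01}. Enumerating all assignments to a small sample comes from the study of dense graphs \citep{arora99,goldreich98}. Lemma~\ref{lem:columns} uses the empirical approximation of zonoids \citep{bourgain89}, and Lemma~\ref{lem:layer} uses a two-level Monte Carlo estimator \citep{giles08}. The view of a robust network as a finite automaton appears in \citet{maass98}. Our main lower bound adapts the verification of a long table through a short untrusted witness \citep{chakrabarti14}. It uses the majority random access code \citep{ambainis08}, and it uses tensor codes in the way that relaxed local decoding does \citep{gur20}.

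\section{Introduction}

A posterior is \emph{aligned} on a prior when it only moves weight between each voter and its opposite. \citet{germain15} proved that the risk of such a vote can be estimated with no $\KL$ term, whatever the number of voters, and they based the MinCq algorithm on this fact. They also observed that an aligned posterior has divergence at most $\ln 2$ from the uniform prior. For a single vote, therefore, alignment gains little over the ordinary PAC-Bayesian theorem.

The same authors point out that a neuron is a majority vote, and that their analysis does not cover networks, because the voters of a neuron are learned too. This raises a natural question. If every neuron is an aligned vote on the previous layer, does the network still generalize independently of the number of voters, and how does the cost grow with depth?

Existing bounds depend on the width or grow exponentially with the depth. A single vote with margin $\theta$ has complexity of order $\theta^{-2}$ \citep{schapire98,larsen25}. \citet{mason02} treat two levels of votes and pay such a factor at each level. Repeating this argument gives order $\theta^{-2(L+1)}$ for $L$ hidden layers. Norm-based bounds contain a product over the layers of norms and Lipschitz constants, and do not apply to threshold neurons \citep{bartlett98,golowich18,daniely19,magen23}. See \citet{frobenius26} for recent work in that line based on sampling neurons. Counting parameters \citep{baum89} gives a bound quadratic in the width. \citet{letarte19} give a PAC-Bayesian bound with a $\KL$ term for an aggregation of threshold networks.

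The closest results are those of \citet{arora18} and \citet{wei20}, who replace the product of norms by the robustness of the network on the training examples. The first applies to a compressed network rather than to the original one, a difficulty discussed by \citet{nagarajan19}. The second applies to the original network. However, for $n\times n$ matrices with entries $\pm1/n$, its sample complexity is at least linear in $n$.

We use a coordinatewise version of the all-layer margin of \citet{wei20}. An example has margin $\theta$ if it stays correctly classified when an adversary shifts the weighted sum of every neuron by up to $\theta$. Without hidden layers, this is the usual margin. Our results are summarized below, with logarithmic factors omitted.

\begin{center}
\begin{tabular}{llll}
\toprule
Posterior of each neuron & Classifier & Complexity & Statements\\
\midrule
aligned & Gibbs network, or best learner & $\Theta(L/\theta^4)$ & PAC-Bound~\ref{pb:gibbs}, Theorem~\ref{thm:lower}\\
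aligned & the network itself & $\Theta(L/\theta^6)$ & PAC-Bound~\ref{pb:bayes}, Theorem~\ref{thm:lower}\\
$\KL\le\ln 2$ & any learner & $2^{\Omega(\min\{L,1/\theta\})}$ & Theorem~\ref{thm:kl}\\
\bottomrule
\end{tabular}
\end{center}

To our knowledge, PAC-Bound~\ref{pb:bayes} is the first margin bound for a deterministic threshold network that is independent of the width and polynomial in the depth.

Alignment matters because all the neurons of a layer can then share one sample of the previous layer. This gives the bound for the Gibbs network (Section~\ref{sec:gibbs}). Sampling does not suffice for the network itself, which may err on a test example through a computation so fragile that any sampling destroys it. In Section~\ref{sec:bayes}, we therefore describe \emph{all} the slightly perturbed computations of the network at once, by a finite automaton with a short description. Section~\ref{sec:lower} shows that the extra cost is real: fragile neurons can hold a witness that robust neurons verify against a table of $\theta^{-6}$ bits per layer. Section~\ref{sec:kl} treats posteriors that are not aligned.

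\section{Basic Definitions}

Examples $(x,y)\in\X\times\{-1,1\}$ are drawn from an unknown distribution $D$, and $S\sim D^m$ is the training set. We write $D'$ for either $D$ or the uniform distribution on $S$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. Numbered constants do not change.

\subsection{Aligned Networks}

Let $P$ be a distribution on voters $h_j$ with values in $[-1,1]$, and split the mass $P(j)$ equally between $h_j$ and $-h_j$. The posteriors aligned on this prior are those of the form $Q(\pm h_j)=P(j)(1\pm w_j)/2$ with $w_j\in[-1,1]$. The weighted sum of the vote is then $\E_{j\sim P}w_jh_j$.

We fix, before seeing the data, a finite set $\Omega_0$ of input voters and a prior $P_0$ on it. Their outputs on $x$ form a vector $h(x)\in[-1,1]^{\Omega_0}$.

\begin{definition}
An \emph{aligned network} $B$ with $L\ge1$ hidden layers consists of
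\begin{itemize}
\item finite sets of neurons $\Omega_1,\dots,\Omega_{L+1}$ with distributions $P_1,\dots,P_{L+1}$, where $\Omega_{L+1}$ has one element;
\item weights $w_l:\Omega_l\times\Omega_{l-1}\to[-1,1]$, for $1\le l\le L+1$;
\item an activation function $\sigma_{l,i}:\mathbb R\to[-1,1]$ for each $i\in\Omega_l$ with $1\le l\le L$.
\end{itemize}
Write $(W_lh)_i=\E_{j\sim P_{l-1}}w_l(i,j)h_j$. On input $x$, the network sets $h_0=h(x)$ and $h_{l,i}=\sigma_{l,i}((W_lh_{l-1})_i)$, and it outputs $\sgn(W_{L+1}h_L)$. When every activation is $\sgn$, we call $B$ a \emph{network of majority votes}.
\end{definition}

Everything in this definition except $L$ may depend on the data, including the widths, the hidden priors and the activations. By analogy with a single vote, we also call $B$ the \emph{Bayes network}.

\begin{remark}
As for a single vote \citep[Theorem~43]{germain15}, alignment is a normalization and does not restrict the functions computed. Given any real weight matrix $M$ acting on a hidden layer, let $s=\sum_j\max_i|M_{ij}|$. Take $P(j)=\max_i|M_{ij}|/s$, and absorb the factor $s$ and the biases into the next activations. The normalization determines the unit in which margins are measured.
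\end{remark}

\subsection{The Margin of a Network}

For $\tau\ge0$, let $I^\tau_{l,i}(z)$ be the smallest closed interval containing $\sigma_{l,i}([z-\tau,z+\tau])$. For a majority vote, it is the single point $\sgn z$ when $|z|>\tau$, and it is $[-1,1]$ when $|z|<\tau$.

\begin{definition}
A \emph{$\tau$-pass} on $x$ is a sequence $h_0=h(x),h_1,\dots,h_L$ such that
\[
h_{l,i}\in I^\tau_{l,i}\big((W_lh_{l-1})_i\big)\qquad\text{for all }1\le l\le L\text{ and }i\in\Omega_l .
\]
It is \emph{bad} for the label $y$ if $y\,W_{L+1}h_L\le\tau$. The \emph{margin risk} $R^\tau_{D'}(B)$ is the probability, for $(x,y)\sim D'$, that a bad $\tau$-pass exists. When none exists, we say that $(x,y)$ has \emph{margin} $\tau$.
\end{definition}

The margin risk is nondecreasing in $\tau$, and $R^0_{D'}(B)$ is the ordinary risk $R_{D'}(B)$. We write $\|h\|_1=\E_{i\sim P_l}|h_i|$ for a vector indexed by $\Omega_l$. Alignment gives the inequality
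\begin{equation}\label{eq:align}
\|W_{l+1}h\|_\infty\le\|h\|_1 .
\end{equation}

\begin{remark}\label{rem:check}
For a network of majority votes, one forward computation can certify a margin. Suppose that $y\,W_{L+1}h_L>2\theta$, and that in each hidden layer the neurons whose weighted sum lies in $[-2\theta,2\theta]$ have mass at most $\theta/2$. By \eqref{eq:align} and induction, every $\theta$-pass $g$ satisfies $\|g_l-h_l\|_1\le\theta$ for all $l$. So the example has margin $\theta$.
\end{remark}

The next lemma shows that small defects in a pass do not accumulate across layers.

\begin{lemma}\label{lem:repair}
Let $h_0=h(x)$ and $h_l\in[-1,1]^{\Omega_l}$. Suppose that $y\,W_{L+1}h_L\le\tau$ and that
\[
\E_{i\sim P_l}\dist\Big(h_{l,i},\,I^\tau_{l,i}\big((W_lh_{l-1})_i\big)\Big)\le\zeta\qquad\text{for all }1\le l\le L .
\]
Then $(x,y)$ has a bad $(\tau+\zeta)$-pass.
\end{lemma}

\begin{proof}
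Let $g_0=h_0$, and let $g_{l,i}$ be the point of $I^{\tau+\zeta}_{l,i}((W_lg_{l-1})_i)$ closest to $h_{l,i}$. This defines a $(\tau+\zeta)$-pass. If $\|g_{l-1}-h_{l-1}\|_1\le\zeta$, then by \eqref{eq:align} this interval contains $I^\tau_{l,i}((W_lh_{l-1})_i)$, so $\|g_l-h_l\|_1\le\zeta$. By induction $\|g_L-h_L\|_1\le\zeta$, and hence $y\,W_{L+1}g_L\le\tau+\zeta$.
\end{proof}

\subsection{A PAC-Bayesian Lemma for Short Descriptions}

A \emph{seed} is a random variable whose distribution does not depend on the sample. A \emph{decoder} is a fixed rule that turns a seed and a message of at most $d$ bits into a $\{0,1\}$-valued function of the example. An \emph{encoder} is any rule, possibly randomized, that chooses a message after seeing the seed. Its loss $\ell$ on an example is the probability that the decoded function equals $1$ there. We write $\ell_S$ and $\ell_D$ for the averages of this loss.

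\begin{lemma}\label{lem:description}
Let $\epsilon=\big(d+1+\ln(2\sqrt m/\delta)\big)/m$. With probability at least $1-\delta$ over $S\sim D^m$, every encoder satisfies
\[
\ell_D\le\ell_S+\sqrt{2\ell_S\,\epsilon}+2\epsilon
\qquad\text{and}\qquad
\max\{\ell_S,\ell_D\}\le2\min\{\ell_S,\ell_D\}+2\epsilon .
\]
\end{lemma}

\begin{proof}
Let the prior draw the seed and an independent uniform message. An encoder defines a posterior with the same seed distribution, so its divergence from the prior is at most $(d+1)\ln2$. Lemma~\ref{lem:pacbayes} in Appendix~\ref{app} gives $\kl(\ell_S\|\ell_D)\le\epsilon$. Both claims follow from $\kl(q\|p)\ge(p-q)^2/(2\max\{p,q\})$.
\end{proof}

Below, $\eta$ is a small number such that $1/\eta$ is an integer, and $[t]$ is a multiple of $\eta$ closest to $t$. A rounded number in $[-1,1]$ takes $O(\ln(1/\eta))$ bits.

\section{A PAC-Bayesian Bound for the Gibbs Network}\label{sec:gibbs}

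The Gibbs classifier of a single vote consults one random voter. For a network, we keep a random committee in each layer. Given $\theta\in(0,1]$, set
\[
\eta=1/\lceil5/\theta\rceil,\qquad N=\big\lceil2\eta^{-2}\ln\big(2(L+1)m/\eta\big)\big\rceil .
\]

\begin{definition}
The \emph{Gibbs network} $G_B$ draws $J_{l,1},\dots,J_{l,N}\sim P_l$ independently, for $0\le l\le L$. Starting from $h_0=h(x)$, each drawn neuron $i$ of layer $l\ge1$ computes
\begin{equation}\label{eq:gibbs}
z_{l,i}=\frac1N\sum_{t=1}^N\big[w_l(i,J_{l-1,t})\big]\,h_{l-1,J_{l-1,t}},
\qquad h_{l,i}=\big[\sigma_{l,i}([z_{l,i}])\big].
\end{equation}
The output is the sign of $z_{L+1}$, which is given by the same formula. The risk $R_D(G_B)$ is averaged over the draws.
\end{definition}

\begin{pacbound}\label{pb:gibbs}
For any distribution $D$, any input voters and prior, any $L\ge1$, and any $\theta,\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim D^m$, every aligned network $B$ with $L$ hidden layers satisfies
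\[
R_D(G_B)\le R^\theta_S(B)+\sqrt{R^\theta_S(B)\,\epsilon}+\epsilon,
\qquad\text{where}\quad
\epsilon=\frac Cm\Big(\frac{L}{\theta^4}\ln^3\frac{2Lm}{\theta}+\ln\frac1\delta\Big).
\]
\end{pacbound}

\begin{proof}
We first show that $G_B$ errs with probability at most $1/m$ on an example with margin $\theta$. Use \eqref{eq:gibbs} to define $z_{l,i}$ and $h_{l,i}$ for \emph{all} $i\in\Omega_l$, drawn or not. The vector $h_{l-1}$ depends only on draws in layers before $l-1$, so it is independent of the draws $J_{l-1,t}$. Call $i$ \emph{inaccurate} if $|z_{l,i}-(W_lh_{l-1})_i|>3\eta/2$. By Hoeffding's inequality, this has probability at most $2e^{-N\eta^2/2}\le\eta/((L+1)m)$.

By Markov's inequality, with probability at least $1-1/m$, the inaccurate neurons have mass at most $\eta$ in each of the layers $1,\dots,L+1$. In particular, the output neuron is then accurate. An accurate hidden neuron has $h_{l,i}$ within $\eta/2$ of $I^{2\eta}_{l,i}((W_lh_{l-1})_i)$. If $G_B$ errs on this event, Lemma~\ref{lem:repair} applies with $\tau=2\eta$ and $\zeta=3\eta$. It gives a bad $5\eta$-pass, which is impossible since $5\eta\le\theta$. Thus $R_S(G_B)\le R_S^\theta(B)+1/m$.

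Now take the draws $J_{0,t}$ as the seed. The message lists the rounded weights between drawn neurons, and the $2/\eta+1$ rounded values of each drawn activation. It does not need to say which hidden neurons were drawn. Its length is $O(LN^2\ln(1/\eta))$, and the result follows from Lemma~\ref{lem:description}.
\end{proof}

\section{A PAC-Bayesian Bound for the Bayes Network}\label{sec:bayes}

We need a short description that separates the misclassified examples from those with margin $\theta$. We do not try to reproduce the computation of the network. The decoder will instead decide, approximately, whether a bad pass exists.

Throughout this section, $\eta\le1/4$ and
\[
\lambda=\ln(1/\eta),\qquad k=\lceil81\lambda/\eta^2\rceil,\qquad n=k/\eta .
\]
For a vector $z$ on a finite probability space, define the \emph{tail norm}
\begin{equation}\label{eq:tail}
\|z\|_*=\max\big\{\E az:\ \E|a|\le1,\ \|a\|_\infty\le1/\eta\big\}
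=\int_0^\infty\min\Big\{1,\frac{\Pr(|z|>s)}{\eta}\Big\}\,ds .
\end{equation}
It is the average of $|z|$ over the mass $\eta$ where $|z|$ is largest. Therefore
\begin{equation}\label{eq:tailfacts}
\|z\|_*\le\|z\|_\infty
\qquad\text{and}\qquad
\Pr\big(|z|>\|z\|_*\big)\le\eta .
\end{equation}

\subsection{A Few Columns and a Few Rows Represent a Layer}

Fix weights $w:\Omega'\times\Omega\to[-1,1]$, with distributions $P'$ on the rows and $P$ on the columns. Write $w_j=w(\cdot,j)$ and $Wh=\E_{j\sim P}w_jh_j$. The first lemma replaces the inputs of the layer by $2^k$ \emph{states}.

\begin{lemma}\label{lem:columns}
There are columns $j_1,\dots,j_k$ with the following property, where $Zu=\frac1k\sum_tu_tw_{j_t}$. For every $h\in[-1,1]^\Omega$, there is a state $u\in\{-1,1\}^k$ such that $\|Wh-Zu\|_*\le\eta$.
\end{lemma}

\begin{proof}
Suppose that each coordinate of a random vector $z$ exceeds $s$ in absolute value with probability at most $2e^{-ks^2/2}$, for all $s>0$. Splitting the integral in \eqref{eq:tail} at $s_0=\sqrt{2\lambda/k}$ gives
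\begin{equation}\label{eq:subgauss}
\E\|z\|_*\le s_0+\frac{2}{ks_0}\le3\sqrt{\lambda/k}\le\eta/3 .
\end{equation}
Draw $j_1,\dots,j_k\sim P$. Let $a$ range over the set in \eqref{eq:tail}, and write $a\cdot z=\E_{i\sim P'}a_iz_i$. By the minimax theorem, for every $h$,
\[
\min_{v\in[-1,1]^k}\|Wh-Zv\|_*
=\max_a\Big(a\cdot Wh-\frac1k\sum_t|a\cdot w_{j_t}|\Big)
\le\max_a\Big(\E_{j\sim P}|a\cdot w_j|-\frac1k\sum_t|a\cdot w_{j_t}|\Big).
\]
The right side does not depend on $h$. By Lemma~\ref{lem:contraction}, its expectation is at most $2\E\|\frac1k\sum_t\varepsilon_tw_{j_t}\|_*$, where the $\varepsilon_t$ are independent uniform signs. By Hoeffding's inequality and \eqref{eq:subgauss}, this is at most $2\eta/3$. Fix columns for which the right side is at most $2\eta/3$.

Given a minimizer $v$, choose independent signs $u_t$ with means $v_t$. Hoeffding's inequality and \eqref{eq:subgauss} give $\E\|Zu-Zv\|_*\le\eta/3$, so a suitable $u$ exists.
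\end{proof}

For a list $V$ of $n$ rows, let $\|z\|_V$ be the tail norm under the uniform distribution on the list. It is the average of the $k$ largest values of $|z_i|$ on $V$.

\begin{lemma}\label{lem:rows}
Let $Z$ be as in Lemma~\ref{lem:columns}. There is a list $V$ of $n$ rows such that every $z=Wh-Zu$, with $h\in[-1,1]^\Omega$ and $u\in\{-1,1\}^k$, satisfies
\[
\|z\|_V\le C_1(\|z\|_*+\eta)
\qquad\text{and}\qquad
\|z\|_*\le C_1(\|z\|_V+\eta),
\]
where $C_1$ is a universal constant.
\end{lemma}

\begin{proof}
Draw the $n$ rows independently from $P'$. We apply Lemma~\ref{lem:description} with the rows as examples.

Adjoin copies of the columns $j_1,\dots,j_k$ to $\Omega$. Let $P^\circ$ be the equal mixture of $P$ and the uniform distribution on these copies. Then $\bar z=z/2$ has the form $\E_{j\sim P^\circ}w_jg_j$ with $|g_j|\le1$.

Fix a scale $s\in\{\eta,2\eta,4\eta,\dots\}$ with $s\le1$, and let $N_s=\lceil8\lambda/s^2\rceil$. The seed consists of columns $J_1,\dots,J_{N_s}\sim P^\circ$. The encoder for $z$ sends independent signs $b_t$ with means $g_{J_t}$. On row $i$, the decoded function is $1$ when $|\frac1{N_s}\sum_tw(i,J_t)b_t|>2s$. Since $2e^{-N_ss^2/2}\le\eta^3$, Hoeffding's inequality gives
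\[
\ind{|\bar z_i|>3s}-\eta^3\ \le\ \ell(i)\ \le\ \ind{|\bar z_i|>s}+\eta^3 .
\]
With sample size $n$ and confidence parameter $\eta/2$, the quantity $\epsilon$ of Lemma~\ref{lem:description} is at most $C\eta^3/s^2$. There are at most $1/\eta$ scales, so one list $V$ works for all of them.

Let $\nu_1,\nu_2$ be $P'$ and the uniform distribution on $V$, in either order. For all $z$ and all scales $s$, we obtain $\nu_1(|\bar z|>3s)\le2\nu_2(|\bar z|>s)+C\eta^3/s^2$. Hence, for every $t\ge\eta$,
\[
\nu_1(|\bar z|>6t)\le2\,\nu_2(|\bar z|>t)+C\eta^3/t^2 .
\]
Indeed, we can choose a scale in $[t,2t)$ if $t\le1/2$, and the left side vanishes otherwise. Substituting $s=6t$ in \eqref{eq:tail}, the tail norm of $\bar z$ under $\nu_1$ is at most $12$ times its tail norm under $\nu_2$, plus $C\eta$.
\end{proof}

\subsection{Describing the Transitions Between States}

Fix an aligned network and $\tau\ge0$. Apply Lemmas~\ref{lem:columns} and~\ref{lem:rows} to each $W_l$, which gives maps $Z_l$ and lists $V_l$ for $1\le l\le L+1$. Let $\widetilde Z_l$ be $Z_l$ with its weights rounded. For a state $u$ and a hidden neuron $j\in\Omega_l$, define the interval of \emph{allowed outputs}
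\[
A_{l,j}(u)=I^{\tau+2\eta}_{l,j}\big([(\widetilde Z_lu)_j]\big),
\]
and let $A_l(u)=\prod_jA_{l,j}(u)$. The two roundings move the argument by at most $\eta$ in total, so
\begin{equation}\label{eq:sandwich}
I^{\tau+\eta}_{l,j}\big((Z_lu)_j\big)\subseteq A_{l,j}(u)\subseteq I^{\tau+3\eta}_{l,j}\big((Z_lu)_j\big).
\end{equation}
The following quantity measures how far the state $u$ is from being able to produce the state $u'$:
\[
\Delta_l(u,u')=\min_{h\in A_l(u)}\|Z_{l+1}u'-W_{l+1}h\|_* .
\]
The next lemma is the main step.

\begin{lemma}\label{lem:layer}
There is a universal constant $C_2$, and a decoding rule depending only on $\eta$, such that the following holds for each $1\le l\le L$. Some message of $O(\lambda^4/\eta^6)$ bits determines a relation $\to_l$ between states that satisfies, for all $u$ and $u'$,
\[
\Delta_l(u,u')\le3\eta\quad\Longrightarrow\quad u\to_lu'\quad\Longrightarrow\quad\Delta_l(u,u')\le C_2\eta .
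\]
\end{lemma}

\begin{proof}
Write $V=V_{l+1}$, and regard vectors on $\Omega_{l+1}$ as elements of $\mathbb R^n$ by restricting them to $V$. In particular, $w_j=w_{l+1}(\cdot,j)\in[-1,1]^n$. Let $\ip\cdot\cdot$ be the standard inner product. Let $\Delta_V$ be defined like $\Delta_l(u,u')$, with $\|\cdot\|_V$ in place of $\|\cdot\|_*$.

\medskip\noindent\emph{Step 1: A finite set of linear tests.}
Define
\[
H(u,a)=\E_{j\sim P_l}\ \max_{v\in A_{l,j}(u)}v\,\ip a{w_j},
\qquad F(a)=\ip a{Z_{l+1}u'}-H(u,a).
\]
Then $F(a)=\min_{h\in A_l(u)}\ip a{Z_{l+1}u'-W_{l+1}h}$. By the minimax theorem, $\Delta_V$ is the maximum of $F$ over the set $\{a:\sum_i|a_i|\le1,\ \max_i|a_i|\le1/k\}$.

Let $\T$ be the set of vectors in $\{0,\pm1/k\}^n$ with at most $2k$ nonzero coordinates. It has at most $(e/\eta)^{2k}$ elements. We claim that $\Gamma=\max_{a\in\T}F(a)$ satisfies
\begin{equation}\label{eq:gamma}
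\Delta_V-\eta\le\Gamma\le2\Delta_V .
\end{equation}
The upper bound holds because $F(a)=2F(a/2)$ and $a/2$ lies in the set above.

For the lower bound, take a maximizer $a$. Independently for each $i$, set $\hat a_i=\sgn(a_i)/k$ with probability $k|a_i|$, and $\hat a_i=0$ otherwise. For any $z\in[-1,1]^n$, the variable $\ip{\hat a-a}z$ has mean zero and variance at most $1/k$. Hence $\E|F(\hat a)-F(a)|\le2/\sqrt k\le\eta/4$. By Markov's inequality, $F(\hat a)\ge\Delta_V-\eta$ with probability at least $3/4$, and $\hat a\in\T$ with probability at least $1/2$. This proves \eqref{eq:gamma}.

\medskip\noindent\emph{Step 2: A cheap unbiased estimator.}
Let $g_j(u,t)$ be the maximum of $vt$ over the two rounded endpoints $v$ of $A_{l,j}(u)$. It is $1$-Lipschitz in $t$ and vanishes at $t=0$. Let $t_j=\ip a{[w_j]}$. For $a\in\T$, we have $|t_j|\le2$, and $\E_jg_j(u,t_j)$ is within $2\eta$ of $H(u,a)$.

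A \emph{record} is generated as follows. Draw $j\sim P_l$. Keep each of the $n$ positions independently with probability $\eta$. Draw an independent bit $\xi$ that equals $1$ with probability $\eta$. Store
\begin{itemize}
\item the $k$ rounded weights that define $(\widetilde Z_lu)_j$;
\item the rounded endpoints of $I^{\tau+2\eta}_{l,j}(z)$, for the $2/\eta+1$ multiples $z$ of $\eta$ in $[-1,1]$;
\item the kept positions and the entries of $[w_j]$ at these positions;
\item the bit $\xi$ and, if $\xi=1$, the whole vector $[w_j]$.
\end{itemize}
Since $\eta n=k$, the expected length of a record is $O(k\lambda)$ bits. Always storing the whole vector would cost an extra factor $1/\eta$.

The record does not depend on $(u,a)$. For every $(u,a)$, it determines
\[
\hat t=\frac1\eta\sum_{i\text{ kept}}a_i[w_j]_i
\qquad\text{and}\qquad
Y=g_j(u,\hat t\,)+\frac\xi\eta\big(g_j(u,t_j)-g_j(u,\hat t\,)\big).
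\]
Averaging over $\xi$ shows that $\E Y=\E_jg_j(u,t_j)$. Given $j$, the variable $\hat t$ has mean $t_j$ and variance at most $2/(k\eta)\le\eta$. Therefore
\[
\E Y^2\le2\E\hat t^{\,2}+\frac2\eta\E(t_j-\hat t\,)^2\le2(4+\eta)+2\le12 .
\]

\medskip\noindent\emph{Step 3: All states and tests at once.}
By Chebyshev's inequality, the average of $Y$ over a batch of $48/\eta^2$ independent records is within $\eta$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median over an odd number $b$ of batches fails to be within $\eta$ with probability at most $e^{-b/8}$. There are at most $2^k|\T|\le e^{5k\lambda}$ pairs $(u,a)$. So for some $b=O(k\lambda)$, all the medians are accurate with probability at least $3/4$.

The expected total length is $O(k\lambda\cdot\eta^{-2}\cdot k\lambda)=O(\lambda^4/\eta^6)$. The length is at most twice its expectation with probability at least $1/2$. Fix records with both properties. Add to the message the $nk$ rounded weights of $\widetilde Z_{l+1}$ on $V$.

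The decoder now knows $H(u,a)$ within $3\eta$ and $\ip a{Z_{l+1}u'}$ within $\eta$. It thus computes a value $\widehat\Gamma$ within $4\eta$ of $\Gamma$. It declares $u\to_lu'$ when $\widehat\Gamma\le(8C_1+4)\eta$.

If $\Delta_l(u,u')\le3\eta$, then Lemma~\ref{lem:rows} gives $\Delta_V\le4C_1\eta$, and \eqref{eq:gamma} gives $u\to_lu'$. Conversely, if $u\to_lu'$, then \eqref{eq:gamma} gives $\Delta_V\le(8C_1+9)\eta$. By Lemma~\ref{lem:rows}, we can take $C_2=C_1(8C_1+10)$.
\end{proof}

\subsection{A Bound for the Risk of the Network without KL Term}

We can now prove the main result. Taking $\tau=0$ gives a bound on the risk $R_D(B)$.

\begin{pacbound}\label{pb:bayes}
For any distribution $D$, any input voters and prior, any $L\ge1$, and any $\theta,\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim D^m$, every aligned network $B$ with $L$ hidden layers and every $\tau\ge0$ satisfy
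\[
R^\tau_D(B)\le R^{\tau+\theta}_S(B)+\sqrt{R^{\tau+\theta}_S(B)\,\epsilon}+\epsilon,
\qquad\text{where}\quad
\epsilon=\frac Cm\Big(\frac{L+\ln m}{\theta^6}\ln^4\frac2\theta+\ln\frac1\delta\Big).
\]
\end{pacbound}

\begin{proof}
We may assume $\tau\le1$, since otherwise $R_S^{\tau+\theta}(B)=1$. Let $\eta=1/\lceil(C_2+5)/\theta\rceil$.

\medskip\noindent\emph{The description.}
The seed consists of $N_0=\lceil2\eta^{-2}\ln(2nm)\rceil$ input voters $J_t\sim P_0$. The message contains the $L$ messages of Lemma~\ref{lem:layer}, the number $[\tau]$, the weights of $\widetilde Z_1$ on $V_1$, the weights of $\widetilde Z_{L+1}$, and the numbers $[w_1(i,J_t)]$ for $i\in V_1$. Its length is $O((L+\ln m)\lambda^4/\eta^6)$.

On $(x,y)$, the decoder computes $\hat z_i=\frac1{N_0}\sum_t[w_1(i,J_t)]\,h(x)_{J_t}$ for $i\in V_1$. It calls a state $u$
\[
\text{\emph{initial} if }\ \|\hat z-\widetilde Z_1u\|_{V_1}\le(2C_1+2)\eta,
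\qquad
\text{\emph{final} if }\ y\,\widetilde Z_{L+1}u\le[\tau]+2\eta .
\]
It outputs $1$ if there is a path $u_1\to_1u_2\to_2\cdots\to_Lu_{L+1}$ from an initial state to a final state.

Fix $(x,y)$. By Hoeffding's inequality, with probability at least $1-1/m$ over the seed, $\hat z$ is within $3\eta/2$ of $W_1h(x)$ at every row of $V_1$. We work on this event. By Lemma~\ref{lem:rows}, every state $u$ satisfies
\begin{equation}\label{eq:initial}
\|W_1h(x)-Z_1u\|_*\le\eta\ \Longrightarrow\ u\text{ is initial}\ \Longrightarrow\ \|W_1h(x)-Z_1u\|_*\le C_2\eta .
\end{equation}

\medskip\noindent\emph{A bad $\tau$-pass gives a path.}
Let $h_0,\dots,h_L$ be such a pass. By Lemma~\ref{lem:columns}, choose states with $\|W_lh_{l-1}-Z_lu_l\|_*\le\eta$ for $1\le l\le L+1$. The state $u_1$ is initial by \eqref{eq:initial}. The state $u_{L+1}$ is final, because the tail norm on a single point is the absolute value.

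By \eqref{eq:tailfacts} and \eqref{eq:sandwich}, we have $h_{l,j}\in A_{l,j}(u_l)$ outside a set of neurons of mass at most $\eta$. Changing $h_l$ on this set gives a point of $A_l(u_l)$. By \eqref{eq:align}, the change moves each coordinate of $W_{l+1}h_l$ by at most $2\eta$. So $\Delta_l(u_l,u_{l+1})\le3\eta$, and $u_l\to_lu_{l+1}$.

\medskip\noindent\emph{A path gives a bad $(\tau+\theta)$-pass.}
Let $h_0=h(x)$. Lemma~\ref{lem:layer} and \eqref{eq:initial} give points $h_l\in A_l(u_l)$, for $1\le l\le L$, such that
\[
\|W_lh_{l-1}-Z_lu_l\|_*\le C_2\eta\qquad\text{for }1\le l\le L+1 .
\]
Let $\tau'=\tau+(C_2+3)\eta$. By \eqref{eq:tailfacts} and \eqref{eq:sandwich}, we have $h_{l,j}\in I^{\tau'}_{l,j}((W_lh_{l-1})_j)$ outside a set of mass at most $\eta$. Since $u_{L+1}$ is final, $y\,Z_{L+1}u_{L+1}\le\tau+3\eta$, and so $y\,W_{L+1}h_L\le\tau'$. Lemma~\ref{lem:repair} with $\zeta=2\eta$ gives a bad $(\tau'+2\eta)$-pass, and $\tau'+2\eta\le\tau+\theta$.

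\medskip
The loss of this encoder therefore satisfies $R^\tau_D(B)\le\ell_D+1/m$ and $\ell_S\le R_S^{\tau+\theta}(B)+1/m$. The decoder depends on neither $B$ nor $\tau$, so the result follows from Lemma~\ref{lem:description}.
\end{proof}

\subsection{Recurrent Networks}

The relation of Lemma~\ref{lem:layer} is valid for all states, so it can be reused when a layer is repeated. Call a network \emph{recurrent} if all its hidden layers have the same neurons and the same prior, and layers $2,\dots,L$ have the same weights and activations. Iterated majority dynamics is an example. No contraction or convergence of the dynamics is assumed.

\begin{corollary}\label{cor:recurrent}
For any fixed $L$, PAC-Bound~\ref{pb:bayes} holds for all recurrent aligned networks with $L$ replaced by $1$ in the definition of $\epsilon$.
\end{corollary}

\begin{proof}
Use the same $Z_l$ and $V_l$ for $2\le l\le L$. One message of Lemma~\ref{lem:layer} then serves for all $2\le l\le L-1$, so at most three such messages are needed.
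\end{proof}

\section{Optimality of the Two Bounds}\label{sec:lower}

We now show that neither exponent can be improved, even when all activations are signs and all priors are uniform.

\begin{theorem}\label{thm:lower}
Let $0<\theta\le c$ and $4\le L\le\theta^{-2}$. In each statement below, the input voters are fixed, and the networks are aligned networks of majority votes with $L$ hidden layers and uniform priors.
\begin{enumerate}
\item[(i)] There is a set $\X$ of at least $cL/\theta^4$ points such that every labeling of $\X$ is realized with margin $\theta$ by some network.
\item[(ii)] There is a set $\X$ of at least $cL/\theta^6$ points, all labeled $+1$, such that for every $T\subseteq\X$, some network misclassifies every point of $T$ and has margin $\theta$ on every other point.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lower}
In the setting of Theorem~\ref{thm:lower}, let $m\ge1$.
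\begin{enumerate}
\item[(i)] For every learning algorithm, there are a distribution $D$ and a network $B$ with $R^\theta_D(B)=0$ such that the expected risk of the algorithm is at least $c\min\{1,L/(\theta^4m)\}$.
\item[(ii)] There is a distribution $D$ such that, with probability at least $1/2$, some network has $R^\theta_S(B)=0$ and $R_D(B)\ge c\min\{1,L/(\theta^6m)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $d=|\X|\ge4$ and $\rho=\min\{1,d/(8m)\}$. Draw $x$ uniformly from $\X$ with probability $\rho$, and set it to a fixed point $x_0\in\X$ otherwise. With probability at least $1/2$, at most $d/4$ training examples come from the uniform part. The set $T$ of unseen points other than $x_0$ then has mass at least $\rho/2$. For (i), choose the labeling uniformly at random. The algorithm then errs with probability $1/2$ on each point of $T$. For (ii), apply Theorem~\ref{thm:lower}(ii) to $T$.
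\end{proof}

For a single vote, the Bayes risk is at most twice the Gibbs risk. No inequality of this kind holds for $B$ and $G_B$. Take $L=4$ and $m=\lceil\theta^{-5}\rceil$, and let $\theta\to0$. The networks of Corollary~\ref{cor:lower}(ii) have risk bounded away from zero, while their Gibbs risk tends to zero by PAC-Bound~\ref{pb:gibbs}.

\subsection{Building Blocks}

Let $\gamma$ and $q\ge3$ be the constants of Lemma~\ref{lem:ldpc}. Set $\epsilon_0=1/(2q)$, and fix a constant $0<\kappa<\min\{\epsilon_0/4,\gamma^2/6\}$.

\paragraph{Gates.}
Each layer, including the input layer, consists of $20$ groups. Each group has mass $1/20$, spread uniformly over its neurons. One group is the constant $1$, and unused groups are copies of it. Consider an expression
\[
t=b+\sum_{\text{groups}}\ \E_{j\in\text{group}}c_jh_j,\qquad|b|,|c_j|\le C_3,
\]
where $C_3$ is large enough for all the expressions below and depends only on $q$. A neuron of the next layer can have weighted sum $t/(20C_3)$. We call it the gate $\sgn t$.

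Let $p=\lfloor\kappa/(20C_3\theta)\rfloor$, which is large when $\theta$ is small. The gate is \emph{firm} in a pass if $|t|>\kappa/p$. In a $\theta$-pass, a firm gate outputs exactly $\sgn t$. The constant group is copied from layer to layer by firm gates.

The priors are rational, so duplicating neurons makes them uniform. This does not affect margins, because in any pass the copies of a neuron can be replaced by their average.

\paragraph{Registers.}
Let $K=2p^2$. Let $\maj(t)$ be $1$ for $t\ge0$ and $-1$ otherwise. For $f$ uniform on $\{-1,1\}^K$, every $g\in\{-1,1\}^K$ and every $i\in\{1,\dots,K\}$ satisfy
\begin{equation}\label{eq:rac}
\E_f\,\maj(\ip fg)\,f_i=\mu\,g_i,
\qquad\text{where}\quad
\mu=\frac1K\E_f\Big|\sum_if_i\Big|\ge\frac1{2p}.
\end{equation}
To see the identity, multiply $f$ coordinatewise by $g$ and use the symmetry between coordinates. The inequality is Lemma~\ref{lem:khintchine}.

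A \emph{register} holding an index $i$ is a group with one neuron of value $f_i$ for each $f$. By \eqref{eq:rac}, for any Boolean function $g$ of the index, $\mu g_i$ is an average over the group with coefficients $\pm1$. We call $g_i$ a \emph{read} of the register. The gates $\sgn(\mu g_i)$, one for each $g$, are firm, and they copy the register to the next layer.

\paragraph{The witness.}
The \emph{witness} is a group with one neuron for each $f$, of value $b_f$. Its $K$ reads are $X_i=\mu^{-1}\E_ff_ib_f$. By \eqref{eq:rac}, the values $b_f=\maj(\ip fg)$ give $X=g$. In a $\theta$-pass, we assume nothing about the values $b_f$. A read is \emph{clean} if it is within $\epsilon_0$ of $1$ or $-1$, and \emph{dirty} otherwise. Reads of registers are always clean.

\paragraph{Tests.}
Let $X_1,\dots,X_r$ be reads, with $r\le q$, and let $\phi:\{-1,1\}^r\to[-1,1]$. For each pattern $s\in\{-1,1\}^r$, take the gate
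\[
G_s=\sgn\Big(\mu\Big(\sum_is_iX_i-r+1\Big)\Big).
\]
The \emph{value} of the test $\phi$ is $\sum_s\phi(s)(1+G_s)/2$. If all its reads are clean, every argument has absolute value at least $\mu/2$. The gates are then firm, and the value is $\phi(\sgn X)$. In any pass, the value has absolute value at most $2^r$, and it is nonnegative if $\phi$ is.

The \emph{dirt test} of a read $X$ uses the four gates $G_t=\sgn(\mu(X-t))$ with $t=\pm1\pm\epsilon_0/2$. Its value is
\[
1-\tfrac12\big(G_{-1-\epsilon_0/2}-G_{-1+\epsilon_0/2}+G_{1-\epsilon_0/2}-G_{1+\epsilon_0/2}\big).
\]
The gate $G_t$ is firm unless $|X-t|\le2\kappa<\epsilon_0/2$, so at most one of the four is not firm. Hence, in every $\theta$-pass, the value lies in $[0,1]$. It equals $0$ if $X=\pm1$, and it equals $1$ if $X$ is dirty.

When the gates of a family of tests form one group, the average value of these tests is an expression that the next layer can use.

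\paragraph{Tables and the flag.}
Let $L'=\min\{L-3,K\}$, so that $L'\ge cL$. The networks store $L'$ tables. The tests for table $e$ lie in layer $e+1$. A gate in layer $e+2$, the \emph{verdict}, combines them. A neuron called the \emph{flag} is $-1$ in layers $1$ to $3$. In layer $e+3$, it is updated to $\sgn(\text{flag}+\text{verdict}+1)$, and it is copied after the last table. When all verdicts are $\pm1$, these gates are firm, and the last flag is $+1$ exactly when some verdict is $+1$.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

The points are the triples $x=(l,\alpha,\beta)$ with $l\le L'$ and $\alpha,\beta\le K$. The input layer has one register for each of the three indices, and the registers are copied through the network.

Let $y(l,\alpha,\beta)$ be any labeling. For table $e$ and each $f\in\{-1,1\}^K$, include the test
\[
f_\beta\cdot\maj\big(\ip f{y(e,\alpha,\cdot)}\big).
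\]
It is the product of a read of the register $\beta$ and a read of the register $\alpha$. By \eqref{eq:rac}, the average of these tests is $\mu\,y(e,\alpha,\beta)$. Include also the test $\ind{l\ne e}$, in its own group. The verdict is
\[
\sgn\big(\mu\,y(e,\alpha,\beta)-2\cdot\ind{l\ne e}\big).
\]
It is firm, and it is $+1$ exactly when $l=e$ and $y(x)=+1$. So the last flag equals $y(x)$ in every $\theta$-pass. The output neuron copies the flag, and its weighted sum has absolute value $1/(20C_3)>\theta$. There are $L'K^2\ge cL/\theta^4$ points. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

In part (i), each pair $(\alpha,\beta)$ addresses one bit of a table. Here it addresses a block of order $p^2$ bits. The witness proposes a value for the block, and firm gates verify it.

\paragraph{The points and the tables.}
Take the code of Lemma~\ref{lem:ldpc} with length $p$, written with symbols $\pm1$. There is a set $M$ of at least $p/3$ coordinates on which its words take arbitrary values. Any array of signs on $M\times M$ extends to a $p\times p$ array whose rows and columns are all codewords. To see this, extend the rows, then the columns, and use linearity.

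The points are the tuples $x=(l,\alpha,\beta,r,s)$ with $l\le L'$, $\alpha,\beta\le K$ and $r,s\in M$. There are at least $L'K^2p^2/9\ge cL/\theta^6$ of them. Given $T$, choose for each $(l,\alpha,\beta)$ such an array $a^{l,\alpha,\beta}$ with
\[
a^{l,\alpha,\beta}_{rs}=-1\iff(l,\alpha,\beta,r,s)\in T\qquad\text{for }r,s\in M .
\]

The input layer has one register for each of the five indices. It also has a group containing all Boolean functions on $\X$. Each witness neuron of layer $1$ copies a single voter of this group, and each later witness neuron copies its predecessor. These gates need not be firm, but they are exact in the $0$-pass.

Denote $p^2$ of the reads of the witness by $X_{ij}$, and $p$ others by $Y_i$. Choose the copied voters so that, in the $0$-pass on $x$,
\begin{equation}\label{eq:honest}
X=a^{l,\alpha,\beta}\qquad\text{and}\qquad Y=\text{column }s\text{ of }a^{l,\alpha,\beta}.
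\end{equation}

\paragraph{The verification.}
For table $e$, we use eight families of tests, each in its own group. Let $\Sigma_0,\dots,\Sigma_6$ be the sums of the values in the first seven.
\begin{center}
\begin{tabular}{ll}
$\Sigma_0$: & the single test $\ind{l\ne e}$;\\
$\Sigma_1$: & the dirt tests of the reads $Y_i$;\\
$\Sigma_2$: & for each parity check, the indicator that $Y$ violates it;\\
$\Sigma_3$: & for each $i$, the test $\ind{i=r\text{ and }Y_i=+1}$;\\
$\Sigma_4$: & the dirt tests of the reads $X_{ij}$;\\
$\Sigma_5$: & for each row of $X$ and each parity check, the indicator that the row violates it;\\
$\Sigma_6$: & for each $(i,j)$, the test $\ind{j=s\text{ and }X_{ij}\ne Y_i}$.
\end{tabular}
\end{center}
Conditions such as $i=r$ are reads of registers. The eighth family has one test for each $(i,j,f)$, namely the product of three reads
\[
X_{ij}\cdot f_\beta\cdot\maj\Big(\sum_{\beta'}f_{\beta'}\,a^{e,\alpha,\beta'}_{ij}\Big).
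\]
Let $m_{ij}$ be its average value over $f$. If $X_{ij}$ is clean, then $m_{ij}=\mu\sgn(X_{ij})\,a^{e,\alpha,\beta}_{ij}$ by \eqref{eq:rac}. In every case, $m_{ij}\le8$. The verdict for table $e$ is $\sgn(2\kappa/p-\Pi)$, where
\[
\Pi=\Sigma_0+\frac{\Sigma_1+\Sigma_2+\Sigma_3}p+\frac{9\Sigma_4+\Sigma_5+\Sigma_6}{p^2}+\frac1{p^2}\sum_{i,j}(\mu-m_{ij}).
\]
The output neuron negates the last flag.

Let $N_{\rm dirty}$ be the number of dirty reads $X_{ij}$. Let $N_{\rm wrong}$ be the number of clean ones whose sign differs from $a^{e,\alpha,\beta}_{ij}$. All the sums $\Sigma_t$ are nonnegative, and $\Sigma_4\ge N_{\rm dirty}$. So every $\theta$-pass satisfies
\begin{equation}\label{eq:penalty}
\Pi\ \ge\ \Sigma_0+\frac{\Sigma_1+\Sigma_2+\Sigma_3}p+\frac{N_{\rm dirty}+\Sigma_5+\Sigma_6+2\mu N_{\rm wrong}}{p^2}.
\end{equation}

\paragraph{Points of $T$ are misclassified.}
Let $x\in T$, and consider the $0$-pass. By \eqref{eq:honest}, table $e=l$ has $\Pi=0$, so its verdict is $+1$. The other tables have $\Pi\ge1$, so their verdicts are $-1$. The last flag is $+1$ and the output is $-1$.

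\paragraph{The other points have margin $\theta$.}
Suppose that $\Pi\le3\kappa/p$ for some table $e$ in some $\theta$-pass on $x$. We show that $x\in T$.

By \eqref{eq:penalty}, we have $e=l$. Write $a=a^{l,\alpha,\beta}$. Since $3\kappa<1$, every read $Y_i$ is clean, $\sgn Y$ is a codeword, and $\sgn Y_r=-1$. Moreover,
\[
N_{\rm dirty}+\Sigma_5+\Sigma_6\le3\kappa p
\qquad\text{and}\qquad
N_{\rm wrong}\le\frac{3\kappa p}{2\mu}\le3\kappa p^2 .
\]
Discard each row $i$ of $X$ that has a dirty read, or whose signs violate a parity check, or that has $\sgn X_{is}\ne\sgn Y_i$. By the first inequality, there are at most $3\kappa p$ such rows. Discard also the rows with at least $\gamma p$ wrong reads. By the second inequality, there are at most $3\kappa p/\gamma$ of them. In total, we discard at most $6\kappa p/\gamma<\gamma p$ rows.

The signs of a remaining row $i$ form a codeword at distance less than $\gamma p$ from row $i$ of $a$. The two are therefore equal, and $\sgn Y_i=a_{is}$. It follows that the codeword $\sgn Y$ is at distance less than $\gamma p$ from column $s$ of $a$, so these are equal too. In particular $a_{rs}=\sgn Y_r=-1$, which means that $x\in T$.

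Hence, for $x\notin T$, every table has $\Pi>3\kappa/p$ in every $\theta$-pass. All the verdicts are firm and equal to $-1$. The weighted sum of the output neuron is then $1/(20C_3)>\theta$. \qed

\section{A Small KL Is No Substitute for Alignment}\label{sec:kl}

We now allow each neuron to use an arbitrary posterior $Q$ on the signed neurons of the previous layer. This corresponds to weights $w_j=(Q(h_j)-Q(-h_j))/P(j)$ that may leave $[-1,1]$. Passes and margins are defined as before. Recall that every aligned posterior satisfies $\KL(Q\|P)\le\ln2$.

\begin{theorem}\label{thm:kl}
Let $L\ge2$, $\theta<1/24$ and $b=\lfloor\min\{L/2,1/(4\theta)\}\rfloor$. There are $2^b$ points and fixed input voters such that every labeling is realized with margin $\theta$ by a network of majority votes with $L$ hidden layers and uniform priors, in which every neuron has $\KL(Q\|P)\le\ln2$. Consequently, every learning algorithm needs $\Omega(2^b)$ examples to guarantee an expected risk below $1/4$.
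\end{theorem}

\begin{proof}
Let $\X=\{-1,1\}^b$, and let the input and hidden layers have width $2^{b+1}$. The input voters are the coordinates of $x$ and copies of the constant $1$.

Each neuron uses $Q=(1-\rho)P+\rho Q_0$, where $\rho=1/(b+2)$ and $Q_0$ is uniform on a list of three signed neurons. By convexity, $\KL(Q\|P)\le\rho\ln2^{b+2}=\ln2$. The prior contributes zero to the weighted sum. The neuron therefore computes the majority of three signs, and its weighted sum has absolute value at least $\rho/3>\theta$.

With the constant available, such a neuron can copy a value, negate it, or compute a conjunction or a disjunction of two values. Start from the list of the $2^b$ desired labels, each of which is a signed constant. Two layers halve the list by computing $(x_t\wedge v)\vee(\neg x_t\wedge v')$, for each pair of entries $v,v'$ whose addresses differ only in coordinate $t$. The width suffices to carry the coordinates of $x$ and the constant along. After $2b$ layers, one value is left. It is the label of $x$, and the remaining layers copy it.

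For the last claim, use the uniform distribution on $\X$ and a random labeling. With at most $2^{b-1}$ examples, the expected risk is at least $1/4$.
\end{proof}

What matters at large depth is the tail of the weights, as the next corollary shows.

\begin{corollary}\label{cor:tails}
Fix $\Lambda\ge1$. PAC-Bound~\ref{pb:bayes} holds for all networks in which every neuron satisfies $\E_j(|w_j|-\Lambda)_+\le\theta/4$, with $\theta$ replaced by $\theta/(2\Lambda)$ in the definition of $\epsilon$.
\end{corollary}

\begin{proof}
Clip the weights of $B$ to $[-\Lambda,\Lambda]$. This moves each weighted sum by at most $\theta/4$. Then divide the weights by $\Lambda$, and replace each activation $\sigma$ by $\sigma(\Lambda\,\cdot)$. The resulting network $B'$ is aligned, and
\[
R^\tau_D(B)\le R_D^{(\tau+\theta/4)/\Lambda}(B'),
\qquad
R_S^{(\tau+3\theta/4)/\Lambda}(B')\le R_S^{\tau+\theta}(B).
\]
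Apply PAC-Bound~\ref{pb:bayes} to $B'$.
\end{proof}

If every neuron has $\E_j|w_j|^\alpha\le C$ for a fixed $\alpha>1$, we can take $\Lambda=O(\theta^{-1/(\alpha-1)})$, and the complexity stays polynomial. Under the condition $\KL(Q\|P)\le\ln2$, we only have
\[
\E_j(|w_j|-\Lambda)_+\le Q\Big(\frac{dQ}{dP}>\Lambda\Big)\le\frac{\ln2+1/e}{\ln\Lambda}.
\]
So $\Lambda=e^{8/\theta}$ suffices, and the complexity is $(L+\ln m)\,e^{O(1/\theta)}$. The exponential dependence on $1/\theta$ in Theorem~\ref{thm:kl} is therefore of the right order.

\section{Conclusion}

The PAC-Bayesian theory of aligned posteriors extends from one majority vote to networks of votes. The number of voters stays irrelevant in every layer, and the cost of depth is linear. The dependence on the margin goes from $\theta^{-2}$ for one vote to $\theta^{-4}$ for the Gibbs network and to $\theta^{-6}$ for the network itself, and the last two exponents are exact. Alignment gains little over a small $\KL$ term for one vote. In a deep network, it makes the difference between polynomial and exponential sample complexity.

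These results have limits. The upper and lower bounds differ by logarithmic factors, and our constants are too large to give useful numerical certificates. We give no efficient way to compute the margin of a network exactly, although any certified lower bound on it, such as that of Remark~\ref{rem:check}, can be used in its place. We also give no learning algorithm. For one vote, alignment led to MinCq, and it remains to find a useful counterpart for networks.

\appendix
\section{Auxiliary Mathematical Results}\label{app}

We use Hoeffding's inequality in the following form. The average of $N$ independent variables, each in an interval of length $2$, differs from its mean by more than $s$ with probability at most $2e^{-Ns^2/2}$. The one-sided version holds without the factor $2$.

\begin{lemma}[{\citealp{seeger02,maurer04}; \citealp[Theorem~20]{germain15}}]\label{lem:pacbayes}
Let $P$ be a prior on a set of loss functions with values in $[0,1]$. For a posterior $Q$, let $\ell_S$ and $\ell_D$ be the $Q$-averages of the empirical and true losses. With probability at least $1-\delta$ over $S\sim D^m$, every $Q$ satisfies
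\[
\kl(\ell_S\|\ell_D)\le\frac1m\Big(\KL(Q\|P)+\ln\frac{2\sqrt m}\delta\Big),
\]
where $\kl$ is the Kullback-Leibler divergence between Bernoulli distributions.
\end{lemma}

\begin{lemma}[Symmetrization and contraction; \citealp{ledoux91}]\label{lem:contraction}
Let $\mathcal F$ be a bounded set of real functions on a finite probability space. Let $j,j_1,\dots,j_k$ be independent draws, and let $\varepsilon_1,\dots,\varepsilon_k$ be independent uniform signs. Then
\[
\E\sup_{f\in\mathcal F}\Big(\E_j|f(j)|-\frac1k\sum_t|f(j_t)|\Big)\le2\E\sup_{f\in\mathcal F}\frac1k\sum_t\varepsilon_tf(j_t).
\]
\end{lemma}

\begin{lemma}[Khintchine's inequality; \citealp{szarek76}]\label{lem:khintchine}
For independent uniform signs, $\E|\varepsilon_1+\dots+\varepsilon_K|\ge\sqrt{K/2}$.
\end{lemma}

\begin{lemma}[\citealp{gallager63}]\label{lem:ldpc}
There are constants $\gamma\in(0,1)$ and $q\ge3$ with the following property. For every large enough $p$, some binary linear code of length $p$ has minimum distance at least $\gamma p$ and is defined by at most $2p/3$ parity checks, each on at most $q$ coordinates.
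\end{lemma}

Gallager's $(3,6)$-regular codes give this lemma when $p$ is a multiple of $6$. For other lengths, add at most five coordinates that are forced to be zero.

\end{document}
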